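# A Condition-Number Threshold for the Forward-Difference Gradient Method, Sharp in Even Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convergence theories for the inexact gradient method treat the error as an arbitrary vector of bounded norm, but the forward-difference error is not arbitrary. This study asks when the forward-difference gradient itself tends to zero along the iterates, for $\mu$-strongly convex and $L$-smooth functions on $\mathbb R^m$. The answer is governed by $\chi=m(L-\mu)^2/(L+\mu)^2$. Let the difference parameter be fixed. If $\chi<2$ and the step sizes are non-summable and below an explicit bound, the iterates always converge to a zero of the computed gradient. If $m$ is even and $\chi>2$, there are a $C^\infty$ function and an open set of initial points for which the computed gradient stays away from zero under all step sizes up to $4/(L+\mu)$. For odd $m$, the same holds when $\chi>2m/(m-1)$. With a constant step size at most $2/(L+\mu)$, compact invariant sets have Hausdorff dimension at most $\chi$, and every divisor of $m$ smaller than $\chi$ occurs as such a dimension. Slowly varying difference parameters are also analyzed.

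**KEYWORDS.** Inexact Gradient Method. Forward Differences. Strongly Convex Optimization.

**Paper topics** (Nonlinear Optimization, Derivative-Free Optimization)

**RESUMO**

Este estudo investiga quando o gradiente por diferenças progressivas tende a zero ao longo dos iterados, para funções $\mu$-fortemente convexas e $L$-suaves em $\mathbb R^m$. Seja $\chi=m(L-\mu)^2/(L+\mu)^2$ e fixe-se o parâmetro de diferença. Se $\chi<2$ e os passos são não somáveis e inferiores a uma cota explícita, os iterados convergem. Se $m$ é par e $\chi>2$, existem uma função $C^\infty$ e um aberto de pontos iniciais para os quais o gradiente calculado permanece afastado de zero, quaisquer que sejam os passos até $4/(L+\mu)$. Analisam-se também a dimensão dos conjuntos invariantes e parâmetros de variação lenta.

**PALAVRAS CHAVE.** Método do Gradiente Inexato. Diferenças Progressivas. Otimização Fortemente Convexa.

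## 1. Introduction

When derivatives are unavailable, the gradient is commonly replaced by forward differences, often with a parameter $\sigma$ that stays fixed. The algorithm then sees only the computed gradient, and it stops when this vector is small. However, the computed gradient is in general not the gradient of any function. It is therefore unclear whether a tight stopping test will ever be met, even for a strongly convex objective in exact arithmetic.

Most of the literature handles this difficulty by bounding the error. Polyak [1987] and Bertsekas and Tsitsiklis [2000] studied gradient methods with additive errors. Flokas et al. [2019] analyzed finite differences with a decreasing parameter, and Berahas et al. [2022] worked with the error bound $L\sigma\sqrt m/2$. Under a persistent bias, the available guarantees concern a neighborhood whose size is set by that bias, as in Bolte et al. [2024] and in the recent survey by Berahas et al. [2026]. Goujaud et al. [2023] used interpolation conditions to construct cycles of the inexact gradient method, with errors chosen adversarially. Gaussian smoothing avoids the issue in expectation, since its mean estimate is an exact gradient [Nesterov and Spokoiny, 2017].

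Macedo and Bueno [2025] proved that the exact and inexact gradients both vanish when the error tolerances are quadratically summable and the step sizes lie in a compact subinterval of $(0,1/L)$. Their experiment uses forward differences, stops on the inexact gradient, and plots both norms. With a constant step size, the inexact gradient decays visibly faster than the exact one. Error bounds alone cannot predict this, and it suggests the following question: *on which classes of functions must the forward-difference gradient fall below its own error, and vanish even when $\sigma$ does not?*

This study answers the question for $\mu$-strongly convex and $L$-smooth functions on $\mathbb R^m$. For $m\ge3$, put

$$\kappa_m=\frac{\sqrt m+\sqrt2}{\sqrt m-\sqrt2}.$$

With $\sigma$ fixed and sufficiently small non-summable step sizes, the iterates converge to a zero of the computed gradient whenever $m=2$ or $L/\mu<\kappa_m$. For even $m\ge4$ and $L/\mu>\kappa_m$, they may oscillate forever, however small the step sizes are. In dimension $50$, for instance, the threshold is only $L/\mu=3/2$. For odd $m\ge5$, the threshold is located between $\kappa_m$ and $\kappa_{m-1}$, and for $m=3$ between $\kappa_3$ and $42$. The case $L/\mu=\kappa_m$ is not decided. The analysis also bounds the dimension of invariant sets and covers slowly varying parameters. No earlier result of this kind for finite-difference gradients appears to be known.

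Section 2 collects the tools. Section 3 defines the method and derives its basic properties, which Section 4 uses to prove the main theorems. Section 5 revisits the experiment of Macedo and Bueno [2025], and Section 6 concludes.

## 2. Mathematical Preliminaries

Throughout, $m\ge2$ and $0<\mu<L$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\rm Fr}$ the Frobenius norm. The canonical basis is $e_1,\dots,e_m$, and $\mathbf 1=\sum_ie_i$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Definition (Function Class).** Let $\mathcal S$ be the class of $\mu$-strongly convex and $L$-smooth functions on $\mathbb R^m$, and set

$$c=\frac{L+\mu}2,\quad \rho=\frac{L-\mu}2,\quad q=\frac\rho c,\quad \chi=mq^2,\quad M=c(1+\sqrt\chi),\quad \Lambda=\frac{L\sqrt m}2 .$$

Note that $M\ge L$. It is standard that $F\in\mathcal S$ if and only if $F-\frac c2\|\cdot\|^2$ is $\rho$-smooth. The minimizer of $F$ is denoted by $z_\star$.

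**Lemma 2.1 (Smooth Interpolation).** *Let $K\subset\mathbb R^m$ be closed and $\lambda>0$. Suppose that $f:K\to\mathbb R$ and $p:K\to\mathbb R^m$ satisfy, for all $x,y\in K$,*

$$\Big|f(x)-f(y)-\tfrac12(p(x)+p(y))^T(x-y)\Big|\le\frac\lambda4\|x-y\|^2-\frac1{4\lambda}\|p(x)-p(y)\|^2. \tag{1}$$

*Then some $\lambda$-smooth function on $\mathbb R^m$ has values $f$ and gradients $p$ on $K$.*

*Proof.* See Wells [1973] or Azagra et al. [2018]. □

**Lemma 2.2 (Dimension Estimate).** *Let $T:\mathbb R^m\to\mathbb R^m$ be $C^1$, and let $K=T(K)$ be compact. For $d\in(0,m]$, set $\alpha_j=\min\{1,\max\{0,d-j+1\}\}$. If the singular values $s_1\ge\dots\ge s_m$ of $DT$ satisfy $\sup_K\prod_js_j^{\alpha_j}<1$, then $K$ has Hausdorff dimension at most $d$.*

*Proof.* See Douady and Oesterlé [1980]. □

The next tool concerns flows that contract areas. Their bounded trajectories converge to equilibria by the Bendixson-type theory of Smith [1986] and Li and Muldowney [1995]; see also Wu et al. [2022]. A discrete method requires a quantitative version, which is proved here in the form of a decomposition of the type used by Ao [2004].

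**Lemma 2.3 (Potential).** *Let $\chi<2$, and let $g:\mathbb R^m\to\mathbb R^m$ be $C^1$ with $\|Dg-cI\|_{\rm Fr}\le c\sqrt\chi$ everywhere. Then $Dg$ has rank at least $m-1$ everywhere. Moreover, there are a $C^1$ function $W$ and a continuous field $B$ of skew-symmetric matrices such that*

$$\nabla W=(I+B)g,\qquad \|I+B\|\le\beta:=(1-\chi/2)^{-1/2}. \tag{2}$$

*Proof.* Write $J=Dg$. For an orthonormal pair $\xi,\eta$, put $\tau=\xi^TJ\xi+\eta^TJ\eta$ and $\omega=\xi^T(J^T-J)\eta$. Then

$$(\tau-2c)^2+\omega^2\le2\|J-cI\|_{\rm Fr}^2\le2c^2\chi .$$

This disc lies in a sector about the positive $\tau$-axis, which gives

$$\tau\ge\tau_0:=c(2-\sqrt{2\chi})>0,\qquad |\omega|\le b\tau,\qquad b:=\sqrt{\chi/(2-\chi)}. \tag{3}$$

In particular, the kernel of $J$ contains no plane.

Let $\Phi_s$ be the flow of $\dot z=-g(z)$, which is global and $C^1$, and let $Y_s=D\Phi_s(z)$. With $J$ evaluated at $\Phi_s(z)$, one has $\dot Y_s=-JY_s$ and $Y_sg(z)=g(\Phi_s(z))$. Define the skew-symmetric matrix $K_s=Y_s^T(J^T-J)Y_s$.

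For orthonormal $\xi,\eta$, let $A_s$ be the area spanned by $Y_s\xi$ and $Y_s\eta$. Liouville's formula gives $\dot A_s=-\tau A_s$, and also $|\xi^TK_s\eta|=|\omega|A_s$. Here $\tau$ and $\omega$ are computed on an orthonormal basis of the transported plane. By (3) and $|\omega|\le2c$,

$$|\xi^TK_s\eta|\le2ce^{-\tau_0s},\qquad |\xi^TK_s\eta|\le-b\dot A_s. \tag{4}$$

Thus $B=\int_0^\infty K_s\,ds$ converges uniformly and $\|B\|\le b$. Skew-symmetry gives $\|I+B\|^2\le1+b^2=\beta^2$.

Now consider the continuous vector fields

$$v_s(z)=Y_s^Tg(\Phi_s(z))+\nabla\!\int_0^s\|g(\Phi_u(z))\|^2du .$$

One has $v_0=g$ and $\partial_sv_s=Y_s^T(-J^T-J+2J^T)g(\Phi_s(z))=K_sg(z)$. Hence $v_s\to(I+B)g$ locally uniformly.

Let $\Delta$ be a triangle whose plane has the orthonormal basis $\xi,\eta$. The circulation of $v_s$ around $\partial\Delta$ equals that of $g$ around $\Phi_s(\partial\Delta)$. By Stokes' theorem, it is $\pm\int_\Delta\xi^TK_s\eta$, which tends to zero by (4). Therefore $(I+B)g$ has zero circulation around every triangle and is a gradient. □

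The counterexamples use one planar field. Let $\mathcal A=\{y\in\mathbb R^2:\frac12\le\|y\|\le2\}$. Fix a $C^\infty$ map $\Theta:\mathbb R^2\to\mathbb R^2$, supported in $\|y\|\le3$, that on $\mathcal A$ equals $y/\|y\|$ rotated by $\pi/6$.

**Lemma 2.4 (Trapping Annulus).** *If $y\in\mathcal A$, $\tau\in[0,1]$ and $\|\eta\|\le\frac14$, then $\|\Theta(y)-y\|\ge\frac12$ and $(1-\tau)y+\tau(\Theta(y)+\eta)\in\mathcal A$.*

*Proof.* The component of $\Theta(y)$ orthogonal to $y$ has length $\frac12$. The vector $\Theta(y)+\eta$ has norm at most $\frac54$, and its component along $y/\|y\|$ is at least $\frac{\sqrt3}2-\frac14>\frac12$. □

## 3. Forward-Difference Gradient Method (FDGM)

For $F\in\mathcal S$ and $\sigma>0$, let $g_\sigma(z)$ have the components $[F(z+\sigma e_i)-F(z)]/\sigma$, and put $g_0=\nabla F$. Given step sizes $t_k>0$ and parameters $\sigma_k>0$, the FDGM is

$$z_{k+1}=z_k-t_kd_k,\qquad d_k=g_{\sigma_k}(z_k),\qquad k\in\mathbb N_0. \tag{5}$$

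**Lemma 3.1 (Basic Estimates).** *Let $F\in\mathcal S$.*

*(a) For $\sigma>0$, the map $g_\sigma$ is $C^1$ and $\|Dg_\sigma-cI\|_{\rm Fr}\le c\sqrt\chi$. In particular, it is $M$-Lipschitz.*

*(b) For $\sigma,\sigma'\ge0$, one has $\|g_\sigma(z)-g_{\sigma'}(z)\|\le\Lambda|\sigma-\sigma'|$.*

*(c) If $t_k\le\bar t<2/L$ and $a=\min\{\mu,2/\bar t-L\}$, then*

$$\|z_{k+1}-z_\star\|\le(1-at_k)\|z_k-z_\star\|+t_k\Lambda\sigma_k .$$

*Proof.* Let $G=F-\frac c2\|\cdot\|^2$. The $i$-th row of $Dg_\sigma-cI$ is $[\nabla G(z+\sigma e_i)-\nabla G(z)]^T/\sigma$, whose norm is at most $\rho$. Since $\rho\sqrt m=c\sqrt\chi$, (a) follows.

The $i$-th component of $g_\sigma(z)$ is $\int_0^1\partial_iF(z+s\sigma e_i)\,ds$, which gives (b).

Finally, $I-t_k\nabla F$ has Lipschitz constant at most $|1-ct_k|+\rho t_k\le1-at_k$. Together with (b), this gives (c). □

The inexact descent lemma of Macedo and Bueno [2025] carries an additive term of order $\sigma^2$. When $\chi<2$, that term disappears if $F$ is replaced by a suitable potential.

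**Lemma 3.2 (Descent Without an Error Term).** *Let $F\in\mathcal S$, $\chi<2$ and $\sigma>0$. Let $W$ be given by Lemma 2.3 for $g=g_\sigma$. For all $z$, all $t>0$ and every zero $p$ of $g$,*

$$W(z-tg(z))\le W(z)-t\Big(1-\frac{\beta Mt}2\Big)\|g(z)\|^2, \tag{6}$$

$$|W(z)-W(p)|\le\frac{\beta M}2\|z-p\|^2. \tag{7}$$

*Moreover, $W$ attains its minimum at a zero of $g$, and every zero lies within $\Lambda\sigma/\mu$ of $z_\star$.*

*Proof.* Put $z'=z-sg(z)$ with $s\ge0$. Since $B(z')$ is skew-symmetric,

$$g(z)^T\nabla W(z')=\|g(z)\|^2+g(z)^T(I+B(z'))(g(z')-g(z))\ge(1-\beta Ms)\|g(z)\|^2 .$$

Integration over $s\in[0,t]$ proves (6). Inequality (7) follows from $\|\nabla W(z)\|\le\beta M\|z-p\|$.

With the constant step size $1/(\beta M)$, the method does not increase $W$. By Lemma 3.1(c), every such run enters one fixed closed ball. Hence $W$ has a global minimizer in that ball, and $g$ vanishes there because $I+B$ is invertible. At any zero $p$, Lemma 3.1(b) gives $\mu\|p-z_\star\|\le\|\nabla F(p)\|\le\Lambda\sigma$. □

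Conversely, the differences probe $F$ only near the vertices of a simplex. They can therefore imitate a Hessian $cI+S$ whose spectrum is far outside $[\mu,L]$.

**Lemma 3.3 (Realization).** *Let $S$ be a symmetric matrix such that*

$$\|Sv\|<\rho\|v\|\quad\text{for all }v=e_i\text{ and }v=e_i-e_j,\ i\ne j. \tag{8}$$

*There is $\epsilon>0$ with the following property. If $\psi:\mathbb R^m\to\mathbb R^m$ is $C^\infty$, is supported in $\|z\|<\epsilon$, and has components satisfying $\|\nabla^2\psi_i\|\le\epsilon$, then some $F\in\mathcal S\cap C^\infty$ satisfies*

$$g_1(z)=(cI+S)z+\psi(z)\qquad\text{for }\|z\|<\epsilon .$$

*Proof.* Choose $\lambda\in(0,\rho)$ such that (8) holds with $\lambda$ in place of $\rho$. For each $v\in\{0,e_1,\dots,e_m\}$, prescribe on the closed ball of radius $2\epsilon$ about $v$ the values and the gradient of

$$\ell_v(x)=\tfrac12v^TSv+(Sv)^T(x-v).$$

Within one ball, (1) holds because its left side vanishes and $p$ is constant. At two distinct centers, the left side vanishes by the symmetry of $S$, while the right side is positive by (8). By continuity, (1) holds on the union of the balls for some $\epsilon\le\min\{1/8,\rho-\lambda\}$.

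Apply Lemma 2.1, and convolve the result with an even mollifier supported in the ball of radius $\epsilon$. This yields a $\lambda$-smooth $G\in C^\infty$ that equals $\ell_v$ within distance $\epsilon$ of each $v$. Define

$$F(x)=\frac c2\|x\|^2+G(x)+\sum_i\psi_i(x-e_i)-\frac12\sum_i(c+S_{ii})x_i .$$

The terms $\psi_i(\cdot-e_i)$ have disjoint supports, so $F\in\mathcal S$. For $\|z\|<\epsilon$, substitution gives $F(z+e_i)-F(z)=cz_i+(Sz)_i+\psi_i(z)$. □

The value $\sigma=1$ is no restriction. The function $\sigma^2F(\cdot/\sigma)$ belongs to $\mathcal S$, and its forward-difference gradient with parameter $\sigma$ is $\sigma g_1(\cdot/\sigma)$.

## 4. Convergence Analysis

This section treats a constant parameter below the threshold, a constant parameter above it, and a slowly varying parameter.

### 4.1. Constant Parameter: Convergence

For $\chi<2$, the step sizes are required to satisfy

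$$t_k\le\bar t<t_\star:=\frac2{\beta M}=\frac{4\sqrt{1-\chi/2}}{(L+\mu)(1+\sqrt\chi)},\qquad\sum_{k=0}^\infty t_k=\infty. \tag{9}$$

This allows constant, variable and diminishing step sizes.

**Theorem 4.1 (Convergence Below the Threshold).** *Let $F\in\mathcal S$, $\chi<2$ and $\sigma_k\equiv\sigma$, and assume (9). From every initial point, $d_k\to0$ and $(z_k)$ converges to a zero of $g_\sigma$. Furthermore,*

$$\sum_{k=0}^\infty t_k\|d_k\|^2\le\frac{\beta M}{2-\beta M\bar t}\Big(\|z_0-z_\star\|+\frac{\Lambda\sigma}\mu\Big)^2. \tag{10}$$

*Proof.* Summing (6) and applying (7) at a minimizer of $W$ gives (10). Since $\|d_{k+1}-d_k\|\le Mt_k\|d_k\|$ and $Mt_k\le2$,

$$\big|\|d_{k+1}\|^2-\|d_k\|^2\big|\le4Mt_k\|d_k\|^2 .$$

The right side is summable, so $\|d_k\|$ converges. Its limit is zero by (9) and (10).

By Lemma 3.1(c), the iterates are bounded. As $z_{k+1}-z_k\to0$, their set $\Omega$ of limit points is compact and connected. On $\Omega$, the field $g_\sigma$ vanishes and $W$ equals $W_\infty=\lim W(z_k)$.

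Suppose that $\Omega$ has more than one point, and take $p\in\Omega$. By Lemma 2.3, some $m-1$ components $\hat g$ of $g_\sigma$ have independent gradients at $p$. Let $\xi$ be a unit vector orthogonal to these gradients. Near $p$, the map $\Psi(z)=(\xi^T(z-p),\hat g(z))$ is a bi-Lipschitz chart that sends $\Omega$ into the first coordinate axis.

A compact connected set with more than one point has such a subset in every neighborhood of each of its points. Hence the image of $\Omega$ contains an open segment of the axis. Let $p'\in\Omega$ correspond to a point of that segment. For $z$ near $p'$, the point $\Psi^{-1}(\xi^T(z-p),0)$ belongs to $\Omega$ and lies within $C\|g_\sigma(z)\|$ of $z$. By (7), there are $\epsilon,C'>0$ such that

$$W(z)-W_\infty\le C'\|g_\sigma(z)\|^2\qquad\text{for }\|z-p'\|<2\epsilon. \tag{11}$$

No $d_k$ vanishes, since the sequence would otherwise be eventually constant. Thus $w_k=W(z_k)-W_\infty$ is positive. Whenever $\|z_k-p'\|<2\epsilon$, inequalities (6) and (11) give

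$$\sqrt{w_k}-\sqrt{w_{k+1}}\ge\frac{w_k-w_{k+1}}{2\sqrt{w_k}}\ge\gamma\|z_{k+1}-z_k\|$$

for a constant $\gamma>0$. Choose $k$ with $\|z_k-p'\|<\epsilon$ and $\sqrt{w_k}<\gamma\epsilon$. By induction, all later iterates stay in the ball of (11) and form a path of finite length. They converge, which is a contradiction. □

The last part of the proof combines the idea of Hale and Raugel [1992] for one-dimensional kernels with the length estimate of Absil et al. [2005].

The bound $t_\star$ is optimal up to the factor $\sqrt{1-\chi/2}$. For a constant $t\in(2/M,2/c]$, apply Lemma 3.3 with $\psi=0$ and $S=(2/t-c)\mathbf 1\mathbf 1^T/m$. The method then maps every small multiple of $\mathbf 1$ to its negative. For $t>2/c$, it already diverges on $\frac c2\|z\|^2$.

### 4.2. Constant Parameter: Oscillation

The following condition on a positive integer $r$ will be used:

$$q^2\lfloor m/r\rfloor>1,\qquad\text{or}\qquad m=3,\ r=2,\ L/\mu\ge42. \tag{12}$$

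When $r$ divides $m$, it simply reads $\chi>r$. The next theorem realizes a prescribed vector field on the kernel of a degenerate linearization, in the spirit of Poláčik [1991].

**Theorem 4.2 (Arbitrary Dynamics).** *Assume (12). Let $\sigma,R>0$, and let $X:\mathbb R^r\to\mathbb R^r$ be $C^\infty$. There are $\alpha>0$ and $U\in\mathbb R^{m\times r}$ with orthonormal columns such that, for every sufficiently small $\varepsilon>0$, some $F\in\mathcal S\cap C^\infty$ satisfies*

$$g_\sigma(\alpha(Uy+w))=\alpha(cw-\varepsilon UX(y))\quad\text{for }\|y\|\le R,\ U^Tw=0,\ \|w\|\le1. \tag{13}$$

*On this set, the FDGM with $\sigma_k\equiv\sigma$ is exactly*

$$y_{k+1}=y_k+\varepsilon t_kX(y_k),\qquad w_{k+1}=(1-ct_k)w_k. \tag{14}$$

*Proof.* In the first case of (12), put $n=\lfloor m/r\rfloor$. Let the columns of $U$ be the normalized indicator vectors of $r$ disjoint sets of $n$ coordinates. For every $v$ in (8), one has $\|U^Tv\|^2\le\|v\|^2/n<q^2\|v\|^2$.

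In the second case, let the columns of $U$ span the plane orthogonal to $(-1,1,3)$. For the same vectors $v$, one has $\|U^Tv\|^2\le\frac{10}{11}\|v\|^2$, and $\frac{10}{11}<(\frac{41}{43})^2\le q^2$.

In both cases, $S=-cUU^T$ satisfies (8). Take $\sigma=1$ and let $\epsilon$ be given by Lemma 3.3. Choose $\alpha$ so that the points in (13) lie in $\|z\|\le\epsilon/2$. Let $\theta$ be a smooth cutoff that equals one there and is supported in $\|z\|<\epsilon$. For small $\varepsilon$, the lemma applies to $\psi(z)=-\varepsilon\alpha\,\theta(z)UX(U^Tz/\alpha)$ and gives (13). □

**Theorem 4.3 (Failure Above the Threshold).** *Suppose that $m$ is even and $\chi>2$, or that $m$ is odd and $\chi>2m/(m-1)$, or that $m=3$ and $L/\mu\ge42$. For every $\sigma>0$, there are $F\in\mathcal S\cap C^\infty$, a number $\epsilon_0>0$ and a nonempty open set of initial points such that*

$$\|d_k\|\ge\epsilon_0\qquad\text{for all }k,$$

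*whenever $\sigma_k\equiv\sigma$ and all $t_k\in(0,4/(L+\mu)]$. If $\sum_kt_k=\infty$, these runs do not converge.*

*Proof.* Condition (12) holds with $r=2$. Apply Theorem 4.2 with $R=2$, $X(y)=\Theta(y)-y$ and $\varepsilon\le c/2$. Since $\varepsilon t_k\le1$ and $|1-ct_k|\le1$, Lemma 2.4 shows that (14) preserves the conditions $y\in\mathcal A$ and $\|w\|\le1$. This set has nonempty interior, and on it $\|g_\sigma\|\ge\alpha\varepsilon/2$.

If $z_k\to\bar z$, then $d_k\to g_\sigma(\bar z)\ne0$. This is incompatible with the convergence of $\sum_kt_kd_k$ when $\sum_kt_k=\infty$. □

Theorems 4.1 and 4.3 establish the threshold $\kappa_m$ for even $m\ge4$. Beyond it, $\chi$ measures how many dimensions are available to the dynamics.

**Theorem 4.4 (Dimension of Invariant Sets).** *Let $\sigma>0$, $0<t\le2/(L+\mu)$ and $T=I-tg_\sigma$. For every $F\in\mathcal S$, each compact set $K=T(K)$ has Hausdorff dimension at most $\chi$. Under (12), and in particular for each divisor $r<\chi$ of $m$, some $F\in\mathcal S\cap C^\infty$ has such a set of dimension $r$.*

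*Proof.* Write $DT=(1-ct)I-tE$, where $\|E\|_{\rm Fr}\le c\sqrt\chi$. Take $d\in(\chi,m]$. The weights of Lemma 2.2 are nonincreasing, with $\sum\alpha_j=d$ and $\sum\alpha_j^2\le d$. Thus $A\mapsto\sum\alpha_js_j(A)$ is a norm, being a nonnegative combination of Ky Fan norms. The arithmetic-geometric mean and Cauchy–Schwarz inequalities give

$$\Big(\prod_js_j(DT)^{\alpha_j}\Big)^{1/d}\le1-ct+\frac td\sum_j\alpha_js_j(E)\le1-ct\Big(1-\sqrt{\chi/d}\Big)<1 .$$

Apply Lemma 2.2 and let $d\downarrow\chi$. For the second claim, take $X=0$ in Theorem 4.2, which produces an $r$-dimensional ball of fixed points. □

### 4.3. Slowly Varying Parameter

The sequence $(\sigma_k)$ is called *slowly varying* if $\sigma_k/\sigma_{k+1}=1+o(t_k)$. Constant sequences qualify. So does $\sigma_k=1/(k^2+1)$ under both step size rules in the experiment of Macedo and Bueno [2025]. Since the error tolerance is $\Lambda\sigma_k$, the quantity of interest is $\|d_k\|/\sigma_k$.

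**Theorem 4.5 (Decay Below the Error Tolerance).** *Let $F\in\mathcal S$ and $\chi<2$. If (9) holds and $(\sigma_k)$ is slowly varying, then, from every initial point,*

$$\lim_{N\to\infty}\frac{\sum_{k\le N}t_k\,\|d_k\|^2/\sigma_k^2}{\sum_{k\le N}t_k}=0. \tag{15}$$

*In particular, $\liminf_k\|d_k\|/\sigma_k=0$.*

*Proof.* Put $\nu_k=\|z_k-z_\star\|/\sigma_k$. For large $k$, Lemma 3.1(c) gives $\nu_{k+1}\le(1-at_k/2)\nu_k+2\Lambda t_k$. Hence $(\nu_k)$ is bounded.

Fix $\ell>0$ and split $\mathbb N_0$ into consecutive windows, each with total step size in $[\ell,\ell+\bar t]$. On a window starting at $k$, slow variation gives $\sigma_j/\sigma_k\to1$ uniformly as $k\to\infty$. Let $(\hat z_j)$ be the run that starts at $\hat z_k=z_k$, uses the same step sizes, and keeps the parameter $\sigma_k$. By Lemma 3.1,

$$\|z_{j+1}-\hat z_{j+1}\|\le(1+Mt_j)\|z_j-\hat z_j\|+t_j\Lambda|\sigma_j-\sigma_k| .$$

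The discrete Gronwall inequality yields $\|z_j-\hat z_j\|=o(\sigma_k)$. Consequently, $\|d_j-g_{\sigma_k}(\hat z_j)\|=o(\sigma_k)$ uniformly on the window.

Applying (10) to $(\hat z_j)$ shows that the window contributes at most $C+o(1)$ to the numerator of (15). The constant $C$ depends on $\sup_k\nu_k$ but not on $\ell$. The upper limit in (15) is therefore at most $C/\ell$, and $\ell$ is arbitrary. □

The function in Theorem 4.3 depends on $\sigma$, and its $\epsilon_0$ may be tiny. For large $\chi$, both limitations can be removed.

**Theorem 4.6 (Failure at All Scales).** *There are absolute constants $C_0,c_0>0$ such that, if $\chi\ge C_0$, a single function $F\in\mathcal S$ has the following property. For all step sizes $t_k\in(0,1/L)$ and every slowly varying $(\sigma_k)$, there is a nonempty open set of initial points from which*

$$\|d_k\|\ge c_0(L-\mu)\sqrt m\,\sigma_k\qquad\text{for all large }k .$$

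*Proof.* Let $\gamma\in(0,1/10]$ be an absolute constant to be chosen. Set $C_0=\gamma^{-2}$ and $R=\gamma\sqrt\chi$. Then $1\le R\le\gamma\sqrt m$, $m\ge100$ and $cR/\sqrt m=\gamma\rho$. All constants $C_1,C_2,\dots$ below are absolute and independent of $\gamma$.

*Construction.* Let $U\in\mathbb R^{m\times2}$ have the rows $u_i^T=\sqrt{2/m}\,(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m)$. Then $U^TU=I$ and $U^T\mathbf 1=0$. The orthogonal projection $Q=I-UU^T-\mathbf 1\mathbf 1^T/m$ satisfies $\|Qe_i\|^2=1-3/m$ and $\|Q(e_i-e_j)\|^2\ge2-8/m$ for $i\ne j$. Hence the points $0,Qe_1,\dots,Qe_m$ are more than $3/4$ apart.

Take a fixed smooth radial cutoff $\varphi$ that equals one for $\|v\|\le\frac14$ and zero for $\|v\|\ge\frac38$. Define

$$H(y,v)=-cR\sum_i\varphi(v-Qe_i)\,u_i^T\Theta(y/R),\qquad(y,v)\in\mathbb R^2\times\mathbb R^m .$$

The summands have disjoint supports. Thus $H$, $\nabla H$ and $\nabla^2H$ are bounded by $C_1\gamma\rho$, and $H$ is supported in the ball of radius $5R$.

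Let $h(x)=-\frac2m\mathbf 1^Tx$ and $\Pi x=(U^Tx,Qx)$. Put

$$G(x)=h(x)^2H\big(\Pi x/h(x)\big)\ \text{ if }h(x)>0,\qquad G(x)=0\ \text{ otherwise}.$$

The support of $G$ lies in the cone $\|\Pi x\|\le5Rh(x)$, which meets $\{h\le0\}$ only at the origin. Therefore $G$ is positively homogeneous of degree two, smooth away from the origin, and $C^1$ everywhere.

For a unit vector $\xi$, write $p=\Pi x/h(x)$ and $\omega=\Pi\xi-h(\xi)p$. Differentiation gives

$$\xi^T\nabla^2G(x)\xi=2h(\xi)^2H(p)+2h(\xi)\nabla H(p)^T\omega+\omega^T\nabla^2H(p)\,\omega .$$

Here $|h(\xi)|\le2/\sqrt m$, so $\|\omega\|\le2$ on the support. Hence $\|\nabla^2G\|\le C_2\gamma\rho$. If $\gamma\le1/C_2$, then $F=\frac c2\|\cdot\|^2+G$ belongs to $\mathcal S$. By homogeneity, $g_\sigma(\sigma\zeta)=\sigma g_1(\zeta)$.

*The computed gradient.* Let $\mathcal K$ be the compact set of points

$$\zeta=-\tfrac12\mathbf 1+RUy+w,\qquad y\in\mathcal A,\quad U^Tw=0,\quad\|w\|\le\tfrac18 .$$

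For such a point, $h(\zeta)$ and $h_i=h(\zeta+e_i)$ are within $m^{-1/2}\le\frac1{10}$ of $1$. It follows that $\|Q\zeta/h(\zeta)\|\le\frac14$ and $\|Q(\zeta+e_i)/h_i-Qe_i\|\le\frac14$. Therefore $G(\zeta)=0$ and

$$G(\zeta+e_i)=-cR\,h_i^2\,u_i^T\Theta\Big(\frac{y+u_i/R}{h_i}\Big).$$

This differs from $-cR\,u_i^T\Theta(y)$ by at most $C_3cR/m$. Consequently,

$$g_1(\zeta)=c\big[RU(y-\Theta(y))+w+\eta\big],\qquad\|\eta\|\le C_3R/\sqrt m\le C_3\gamma. \tag{16}$$

Choose $\gamma\le1/(32C_3)$. By Lemma 2.4, $\|g_1\|\ge cR/4=\gamma(L-\mu)\sqrt m/8$ on $\mathcal K$.

*Trapping.* The scaled iterates $\zeta_k=z_k/\sigma_k$ satisfy $\zeta_{k+1}=(1+o(t_k))(\zeta_k-t_kg_1(\zeta_k))$. Put $\tau_k=ct_k<1$. By (16) and compactness, there is $k_0$ such that, whenever $k\ge k_0$ and $\zeta_k\in\mathcal K$,

$$y_{k+1}=(1-\tau_k)y_k+\tau_k\big(\Theta(y_k)-U^T\eta_k/R\big),\qquad w_{k+1}=(1-\tau_k)w_k-\tau_k(I-UU^T)\eta_k,$$

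with $\|\eta_k\|\le\frac1{16}$. Lemma 2.4 then gives $\zeta_{k+1}\in\mathcal K$. The claimed bound thus holds with $c_0=\gamma/8$ as soon as $z_{k_0}\in\sigma_{k_0}\mathcal K$.

Finally, each map $I-t_kg_{\sigma_k}$ is onto. Indeed, $\|g_\sigma(z)\|\le L\|z\|+\Lambda\sigma$ and $t_kL<1$. For any $x$, the map $z\mapsto x+t_kg_{\sigma_k}(z)$ therefore sends a large ball into itself and has a fixed point by Brouwer's theorem. The initial points for which $z_{k_0}$ lies in the interior of $\sigma_{k_0}\mathcal K$ hence form a nonempty open set. □

The order of this lower bound cannot be improved. For constant $\sigma$ and any $F\in\mathcal S$, the field $g_\sigma$ is within $\rho\sqrt m\,\sigma/2$ of the gradient of $\widehat F=F+\frac{c\sigma}2\mathbf 1^Tz$. For $t_k\le1/L$, this gives

$$\widehat F(z_{k+1})\le\widehat F(z_k)-\tfrac{t_k}2\|d_k\|\big(\|d_k\|-\rho\sqrt m\,\sigma\big).$$

Since $\widehat F$ is bounded below, $\liminf_k\|d_k\|\le\rho\sqrt m\,\sigma$ whenever $\sum_kt_k=\infty$.

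## 5. Analytical Example

The experiment of Macedo and Bueno [2025] can be worked out exactly. It minimizes $\|Az-b\|^2$ on $\mathbb R^3$ with $\sigma_k=1/(k^2+1)$ and, in the constant case, $t=0.99/L$. The Hessian $H=2A^TA$ has the diagonal $u=(28,58,60)^T$, and $g_\sigma=\nabla F+\sigma u/2$. Hence

$$d_{k+1}=(I-tH)d_k+\tfrac12(\sigma_{k+1}-\sigma_k)u .$$

Since $\|I-tH\|<1$ and $k^3(\sigma_{k+1}-\sigma_k)\to-2$,

$$k^3d_k\to-t^{-1}H^{-1}u,\qquad k^2\nabla F(z_k)\to-u/2 .$$

This accounts for the gap between their two gradient curves. It also shows that $d_k\to0$ would hold on this problem with $\sigma$ frozen.

That behavior comes from the constant Hessian, and does not follow from the values of $\mu$ and $L$. The characteristic polynomial of $A^TA$ is $\lambda^3-73\lambda^2+638\lambda-625$. It has one root in $(1,1.2)$ and another above $63$, so $L/\mu>52$. By Theorem 4.3, for each frozen $\sigma$ there is a $C^\infty$ function with the same $m$, $\mu$ and $L$ on which the same step size never meets a sufficiently tight stopping test, for an open set of initial points.

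## 6. Conclusions and Future Research

For strongly convex and smooth functions, the behavior of the FDGM with a fixed parameter is controlled by $\chi=m(L-\mu)^2/(L+\mu)^2$. Under the step size condition (9), the computed gradient vanishes when $\chi<2$. In even dimensions, no larger threshold is possible. For slowly varying parameters, the same condition forces the computed gradient below the error tolerance in the mean, whereas for large $\chi$ one function keeps it at the order $(L-\mu)\sqrt m\,\sigma_k$.

Several questions remain open: the case $\chi=2$, the exact threshold in odd dimensions, and the exact threshold for diminishing parameters. Lemma 3.1 holds with the same constants for central differences, so Theorems 4.1 and 4.5 and the upper bound of Theorem 4.4 extend to them. The sharp threshold for that scheme has not been determined here.
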